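# SUPEREFFICIENCY OVER SHRINKING NEIGHBORHOODS: EXACT CONSTANTS AND SIMULTANEOUS OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Cai and Low (2005) found the order of the smallest maximum risk, over a Hölder class, of an estimator that is superefficient at a given function, when squared error is averaged over a given neighborhood. We determine this risk up to a factor tending to one. We also construct a single estimator that attains it on all neighborhoods at once, from single points to the whole interval.

For neighborhoods of critical size, the constant is expressed through the capacity of a Gaussian channel with Hölder inputs. There is a sharp threshold below which superefficiency does not affect even the minimax constant. The exact cost of adapting between two Hölder classes is obtained when the lower smoothness is not an integer.

**1. Introduction.** An estimator of a function can be made far more accurate at one chosen parameter than minimax theory suggests. The effect on its maximum risk depends on the loss. Under integrated squared error the minimax rate can be retained [Brown, Low and Zhao (1997)]. Under squared error at a point it cannot, which explains the logarithmic price of pointwise adaptation [Lepski (1990), Brown and Low (1996)].

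Cai and Low (2005) connected these two theories. They worked in the white noise model

$$dZ(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad 0\le x\le1,\tag{1}$$

and measured risk on an interval $I$ by

$$R(\hat f,f;I)=E_f\|\hat f-f\|_I^2,\qquad \|u\|_I^2=\frac1{|I|}\int_Iu^2 .$$

We allow $I=\{x\}$, with $\|u\|_I^2=u(x)^2$. Their Theorem 1 concerns estimators whose risk at a function $f_0$ is smaller than the minimax rate by a factor $B_n$. It gives the best order of the maximum risk in three ranges of $|I|$. The constants are not determined, and the estimators are built for the neighborhood on which they are judged.

Exact constants are known in related problems at the two extremes. Bickel (1983) studied the constrained problem for one normal mean. Lepski and Spokoiny (1997) found sharp constants for pointwise adaptation, and Klemelä and Tsybakov (2001) related such constants to optimal recovery. For global loss, Zhang (2005) combined exact minimaxity over Besov balls with superefficiency, though not at a prescribed exponential rate. Results on several losses at once, such as those of Cai, Low and Zhao (2007) and Schmidt-Hieber (2013), concern rates. We know of no published exact result for intermediate neighborhoods, or for the global trade-off between exponential superefficiency and maximum risk.

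Section 2 gives the exact asymptotic value of the constrained risk under the hypotheses of Cai and Low's theorem. One estimator attains this value uniformly over all intervals, so there is no first-order conflict between neighborhoods of different sizes or locations. The value is then evaluated in each range, and consequences are drawn for global estimation and adaptation. The estimator is described in Section 3. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

**2. The exact cost of superefficiency and adaptation.** Fix $\alpha>0$ and write $\alpha=k+\gamma$, with $k$ an integer and $0<\gamma\le1$. Put

$$[f]_J=\sup_{x\ne y\in J}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^\gamma},\qquad F(\alpha,M)=\{f:[f]_{[0,1]}\le M\}.$$

Let $r_n=n^{-2\alpha/(1+2\alpha)}$, and let

$$\kappa=\lim_{n\to\infty}r_n^{-1}\inf_{\hat f}\sup_{f\in F(\alpha,M)}R(\hat f,f;[0,1])\tag{2}$$

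be the minimax constant. Lemma 4 shows that this limit exists and lies in $(0,\infty)$.

2.1. *Superefficiency.* As in Cai and Low (2005), assume throughout that

$$f_0\in F(\alpha,M'),\quad M'<M,\qquad B_n\to\infty,\qquad n/\log B_n\to\infty .$$

Given intervals $I_n\subset[0,1]$, let $\Delta(f_0)$ be the class of estimator sequences with $R(\hat f_n,f_0;I_n)=O(r_n/B_n)$.

All priors in this paper are finitely supported. For a prior $\pi$ on $F(\alpha,M)$, let $P_\pi$ be the corresponding mixture law of $Z$. With KL denoting Kullback–Leibler divergence, define

$$T_n(I)=\sup\Big\{\min_{f\in\operatorname{supp}\pi}\|f-f_0\|_I^2:\ \mathrm{KL}(P_\pi,P_{f_0})\le\log B_n\Big\},$$

$$V_n(I)=\max\{\kappa r_n,\ T_n(I)\}.$$

THEOREM 1. (i) *For every sequence of intervals $I_n$ and every $\hat f_n\in\Delta(f_0)$,*

$$\liminf_{n\to\infty}\ \sup_{f\in F(\alpha,M)}\frac{R(\hat f_n,f;I_n)}{V_n(I_n)}\ge1.\tag{3}$$

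(ii) *There is an estimator $\hat f_n$ such that $\sup_xE_{f_0}(\hat f_n(x)-f_0(x))^2\le r_n/B_n$ for all large $n$, and*

$$\limsup_{n\to\infty}\ \sup_{I\subset[0,1]}\ \sup_{f\in F(\alpha,M)}\frac{R(\hat f_n,f;I)}{V_n(I)}\le1.\tag{4}$$

Two functions are needed to evaluate $V_n$. The first is the modulus

$$\Omega(s)=\sup\Big\{\|u\|_{[-s,s]}^2:\ [u]_{\mathbb R}\le1,\ \int_{\mathbb R}u^2\le1\Big\},\qquad s\ge0 .$$

For the second, consider the channel $dY=g\,dt+dW$ on $[0,L]$. Let $L\,\mathcal C_L(\rho)$ be the supremum of the mutual information between $g$ and $Y$, over priors with $[g]_{[0,L]}\le M$ and $E\int_0^Lg^2\le\rho L$. Set

$$\mathcal C(\rho)=\lim_{L\to\infty}\mathcal C_L(\rho),\qquad\Psi(\rho)=\rho/2-\mathcal C(\rho).$$

Thus $\mathcal C(\rho)$ is the capacity per unit length at power $\rho$. By Lemma 5 the limit exists and $\Psi$ is an increasing homeomorphism of $[0,\infty)$.

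Call $f_0$ *flat* if $\sup_{|J|\le\theta}[f_0]_J\to0$ as $\theta\to0$. The zero function is flat. When $\alpha$ is not an integer, so is every $C^{k+1}$ function.

THEOREM 2. *Fix $0<x_0<1$ and let $I_n=[x_0-c_n,x_0+c_n]\subset[0,1]$, where $c_n=d_nn^{-1/(1+2\alpha)}$. Put $b_n=(2M^{-2}\log B_n)^{1/(1+2\alpha)}$.*

(i) *If $d_n=O(b_n)$, then*

$$V_n(I_n)\sim\sup\Big\{\|f-f_0\|_{I_n}^2:\ f\in F(\alpha,M),\ n\int_0^1(f-f_0)^2\le2\log B_n\Big\}.\tag{5}$$

*If in addition $f_0$ is flat, then*

$$V_n(I_n)\sim\Omega(d_n/b_n)\,M^{2/(1+2\alpha)}\Big(\frac{2\log B_n}{n}\Big)^{2\alpha/(1+2\alpha)}.\tag{6}$$

(ii) *If $d_n/b_n\to\infty$ and $d_n/\log B_n\to0$, then*

$$V_n(I_n)\sim\frac{\log B_n}{nc_n}.$$

(iii) *If $(\log B_n)/(2d_n)\to D\in(0,\infty)$ and $f_0$ is flat, then*

$$V_n(I_n)\sim\max\{\kappa,\Psi^{-1}(D)\}\,r_n .$$

(iv) *If $d_n/\log B_n\to\infty$, then $V_n(I_n)\sim\kappa r_n$.*

At $d_n=0$, (6) is the optimal recovery constant familiar from the pointwise results cited above. For Lipschitz functions the whole transition is explicit: when $\alpha=1$,

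$$\Omega(s)=\frac{1-(1-s/s_0)_+^3}{2s},\qquad s_0=(3/2)^{1/3},\quad s>0.\tag{7}$$

In case (ii) the answer does not depend on $\alpha$, $M$ or $f_0$.

Cases (iii) and (iv) divide the range in which Cai and Low showed that the minimax rate is preserved. This range contains a phase transition at

$$D^*=\Psi(\kappa)=\kappa/2-\mathcal C(\kappa)>0 .$$

For $D\le D^*$ superefficiency has no first-order cost. For $D>D^*$ the best constant is the solution $\rho>\kappa$ of $\rho=2D+2\mathcal C(\rho)$.

2.2. *Global estimation.* Corollary 1 and Theorem 2 of Cai and Low (2005) show that a rate optimal estimator can have integrated risk $\exp(-Dn^{1/(1+2\alpha)})$ at $f_0$ for any fixed $D$, but not for all $D$. The price of each $D$ follows from Theorems 1 and 2(iii), on taking $I_n=[0,1]$ and $B_n=r_n\exp(Dn^{1/(1+2\alpha)})$.

COROLLARY 1. *Let $f_0$ be flat and $D>0$. Among estimators with*

$$E_{f_0}\|\hat f_n-f_0\|_2^2=O\big(\exp(-Dn^{1/(1+2\alpha)})\big),$$

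*the minimum of $\limsup_nr_n^{-1}\sup_{f\in F(\alpha,M)}E_f\|\hat f_n-f\|_2^2$ equals $\max\{\kappa,\Psi^{-1}(D)\}$. In particular, such an estimator can be asymptotically minimax if and only if $D\le D^*$.*

2.3. *Consequences for adaptation.* An estimator that is rate optimal over a smoother class is superefficient at zero. The resulting lower bound is exact, even though the faster rate is required on the whole smoother class.

THEOREM 3. *Suppose $\alpha$ is not an integer, and let $\beta>\alpha$ and $M_2>0$. Define $V_n$ with $f_0=0$ and $B_n=r_nn^{2\beta/(1+2\beta)}$. Every estimator with*

$$\sup_{f\in F(\beta,M_2)}R(\hat f_n,f;I_n)=O(n^{-2\beta/(1+2\beta)})\tag{8}$$

*satisfies* (3). *There is one estimator that satisfies* (8) *uniformly over all intervals and also satisfies* (4).

Applying Theorem 2 along subsequences, we see that (8) is compatible with maximum risk $(\kappa+o(1))r_n$ over $F(\alpha,M)$ exactly when

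$$\liminf_{n\to\infty}\frac{d_n}{\log n}\ge\frac1{2D^*}\Big(\frac1{1+2\alpha}-\frac1{1+2\beta}\Big).$$

**3. One estimator for all neighborhoods.** As in Hodges' classical example, the estimator returns $f_0$ unless a test rejects. Decisions are made on blocks, as in block thresholding [Cai (1999)]. The main difficulty is that a rejection needed for one interval must not increase the risk on another.

3.1. *Change of scale.* We renormalize in the manner of Donoho and Low (1992). Put

$$N=n^{1/(1+2\alpha)},\quad\lambda=\log B_n,\quad g_0(t)=N^\alpha f_0(t/N),\quad g(t)=N^\alpha(f-f_0)(t/N).$$

Then (1) is equivalent to

$$dY=g\,dt+dW\ \text{ on }[0,N],\qquad g\in G=\{g:[g_0+g]_{[0,N]}\le M\}.$$

The set $G$ is convex and contains every $g$ with seminorm at most $M-M'$. All its members have seminorm at most $2M$. Lengths are multiplied by $N$ and risks are divided by $r_n$. We write $T(I)$ and $V(I)=\max\{\kappa,T(I)\}$ for the rescaled benchmarks.

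For an interval $J$, let $\mathcal E_J(g)=\int_Jg^2$, and let $\mathcal E_J(\pi)$ be its mean under a prior $\pi$. For the data on $J$, let $K_J(\pi)$ be the divergence of the mixture law from pure noise, and let $\mathrm{MI}_J(\pi)$ be the mutual information with $g$. The subscript is dropped when $J$ is the whole domain. The chain rule for divergence gives

$$K_J(\pi)+\mathrm{MI}_J(\pi)=\mathcal E_J(\pi)/2.\tag{9}$$

For $\delta\le1\le|J|$, divide $J$ into $\lceil|J|/\delta\rceil$ equal cells. Let $\Pi_{J,\delta}$ be the orthogonal projection onto piecewise polynomials of degree at most $k$. Its rank $m$ lies between $|J|/\delta$ and $2(k+1)|J|/\delta$. If $[g]_J\le2M$, Taylor's theorem gives $|g-\Pi_{J,\delta}g|\le C\delta^\alpha$.

Write $\Pi_{J,\delta}Y$ for the projection estimator, and put

$$U_{J,\delta}=\int_J(\Pi_{J,\delta}Y)^2-m,\qquad\bar g=\Pi_{[0,N],1}Y.$$

Then $U_{J,\delta}$ has mean $\mu$ and variance $2m+4\mu$, where

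$$\mathcal E_J(g)-C\delta^{2\alpha}|J|\le\mu\le\mathcal E_J(g).\tag{10}$$

The error $\bar g(t)-g(t)$ is Gaussian, with mean and variance bounded uniformly in $t$ and $g\in G$.

Finally, let $R^*(L,L')$ be the minimax risk under the loss $\|\cdot\|_{[0,L]}^2$ when a function of seminorm at most $M$ is observed in unit white noise on $[-L',L+L']$.

3.2. *The procedure.* Fix $0<\varepsilon<1$. The constants $L,L',A,\delta,\ell$ below depend on $\varepsilon$ but not on $n$. They are chosen in Lemma 4.

1. On each cell $[iL,(i+1)L)$ whose $L'$-neighborhood lies in $[0,N]$, apply a fixed, nearly optimal rule for $R^*(L,L')$ to $dY+g_0\,dt$, and subtract $g_0$. Use zero elsewhere. Clip the result to the band $[\bar g-A,\bar g+A]$ and call it $g^\circ$.

2. Partition $[0,N]$ into blocks $Q$ with $\ell\le|Q|\le2\ell$. On $Q$ set $\tilde g=g^\circ\,\mathbf 1\{U_{Q,\delta}>\kappa|Q|\}$.

3. Put $\Lambda=\lambda^{3/2}$ and $\Gamma=\Lambda/\log\lambda$. For integers $0\le i\le N/\Lambda$, define a window and its core by
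$$J_i=[(i-2)\Lambda,(i+2)\Lambda]\cap[0,N],\qquad J_i^0=[(i-1)\Lambda,(i+1)\Lambda]\cap[0,N].$$
Let $G_i=\{g\in G:\mathcal E_{J_i}(g)\le\Gamma\}$. Let $\mathcal I_i$ consist of the intervals, points included, with endpoints in a grid on $J_i^0$ of mesh $\lambda^{-3/\min(\alpha,1)}$. For $I'\in\mathcal I_i$ put
$$\tau_i(I')=\sup\Big\{\min_{g\in\operatorname{supp}\pi}\|g\|_{I'}^2:\ \pi\text{ on }G_i,\ K_{J_i}(\pi)\le(1+2\varepsilon)\lambda\Big\}.$$
If the set $\mathcal A_i(I')=\{g\in G_i:\|g\|_{I'}^2>\tau_i(I')\}$ is nonempty, let $S_{i,I'}$ be the log likelihood ratio on $J_i$ that Lemma 3(b) provides for it. Window $i$ *rejects* if $U_{J_i,\lambda^{-1/4}}>\Gamma/2$, or if $S_{i,I'}>(1+\varepsilon)\lambda$ for some $I'$.

4. *Keep* a block if it meets a rejecting window. Set $\hat g=\tilde g$ on kept blocks and $\hat g=0$ on the others.

After Step 2, keeping a block is never appreciably worse than discarding it. This is why the tests for different intervals do not interfere. The estimator of Theorem 1 is $f_0(x)+N^{-\alpha}\hat g(Nx)$, with $\varepsilon$ tending slowly to zero.

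**4. Discussion.** Theorem 1 covers every $f_0$, $B_n$ and neighborhood allowed by Cai and Low's theorem. Flatness is used only to evaluate the benchmark in (6) and in Theorem 2(iii). A function that is not flat uses up part of the Hölder constraint at small scales, and $T_n$ takes this into account.

The quantities $\kappa$ and $\mathcal C$ are characterized as limits, and we have no closed form for them. The estimator depends on $\alpha$, $M$, $f_0$ and $B_n$, and it is not proposed as a practical algorithm. Theorem 3 treats two classes and noninteger $\alpha$. Integer $\alpha$, and exact adaptation over a continuum of classes on all neighborhoods, are not addressed.

**5. Proofs.** We work on the scale of Section 3.1 unless stated otherwise. Constants $C$ do not depend on $n$, on the unknown function or on the interval. Subscripts show dependence on tuning parameters.

A function on an interval extends to $\mathbb R$ with the same seminorm, by using its Taylor polynomials at the endpoints. A *cutoff at scale $w$* is a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi^{(j)}|\le Cw^{-j}$ for $j\le k+1$. The laws of $ag$ and $\chi g$ under $\pi$ are written $a\pi$ and $\chi\pi$. A prior on $G$ with $K(\pi)\le\lambda$ is called *feasible*.

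5.1. *Preparatory results.* The first lemma localizes a function with almost no increase in its seminorm.

LEMMA 1. *Let $J\subset J'$ be closed intervals, $[g]_{J'}\le2M$ and $0<b\le|J|$.*

(a) *For $0\le j\le k$,* $\ \sup_J|g^{(j)}|\le Cb^{-j}\{b^\alpha+(\mathcal E_J(g)/b)^{1/2}\}$.

(b) *Suppose $\mathcal E_J(g)\le b^{1+2\alpha}$. Let $\chi$ be a cutoff at scale $w\ge b$ that vanishes on $J'\setminus J$. Then $\sup_{J'}|(\chi g)^{(k)}|\le Cb^\gamma$, and for every $v$,*

$$[v+\chi g]_{J'}\le\max\{[v]_{J'},[v+g]_{J'}\}+C(b/w)^\gamma .$$

PROOF. On a subinterval of length $b$, $g$ is a polynomial $p$ of degree at most $k$ plus a remainder whose $j$th derivative is at most $Cb^{\alpha-j}$. Equivalence of norms gives $\sup|p^{(j)}|\le Cb^{-j-1/2}(\int p^2)^{1/2}$ there. This proves (a).

Under the hypotheses of (b), part (a) gives $|g^{(j)}|\le Cb^{\alpha-j}$ on $J$. By Leibniz's rule, $(\chi g)^{(k)}=\chi g^{(k)}+z$, with $|z|\le Cb^\gamma$ and $|z'|\le Cb^\gamma/w$. This gives the first bound.

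For the second, we need only consider pairs $s,t$ with $t\in J$. Write $\nabla u=u(s)-u(t)$. Then

$$\nabla(v+\chi g)^{(k)}=(1-\chi(s))\nabla v^{(k)}+\chi(s)\nabla(v+g)^{(k)}+g^{(k)}(t)\nabla\chi+\nabla z.$$

The last two terms are at most $Cb^\gamma\min(1,|s-t|/w)\le C(b/w)^\gamma|s-t|^\gamma$. □

Take $v=g_0$ and $g\in G$ in part (b), and suppose $b/w\to0$. Then $[g_0+a\chi g]_{[0,N]}\le a(M+o(1))+(1-a)M'$. Hence, uniformly in such $g$,

$$a\chi g\in G\quad\text{for each fixed }a\in(0,1)\text{ and all large }n.\tag{11}$$

LEMMA 2. (a) *For $0\le a\le1$, $K_J(a\pi)\le a^2K_J(\pi)$ and $\mathrm{MI}_J(a\pi)\ge a^2\mathrm{MI}_J(\pi)$. If $0\le\chi\le1$ vanishes off $J$, then $K(\chi\pi)\le K_J(\pi)$.*

(b) *$\mathrm{MI}_J$ is monotone and subadditive in $J$. For a mixture $\pi=p_1\pi_1+p_2\pi_2$,*

$$0\le\mathrm{MI}(\pi)-\sum p_i\mathrm{MI}(\pi_i)=\sum p_iK(\pi_i)-K(\pi)\le\log2.$$

(c) *Suppose $|J|\ge1$ and $[g]_J\le2M$ on the support of $\pi$. Then*

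$$\mathrm{MI}_J(\pi)\le C|J|\log(2+\mathcal E_J(\pi)/|J|).\tag{12}$$

*Moreover, for each $\rho>0$ there is $c(\rho)>0$ such that*

$$\mathcal E_J(\pi)\ge\rho|J|\quad\Longrightarrow\quad K_J(\pi)\ge c(\rho)|J|.\tag{13}$$

PROOF. (a) By sufficiency, $Y$ may be taken to be a finite-dimensional Gaussian vector. Its law under $a\pi$ is the law of $aY+\sqrt{1-a^2}\,\xi$ under $\pi$, with $\xi$ an independent standard normal vector. This Ornstein–Uhlenbeck transition multiplies divergence from the standard normal law by at most $a^2$ [Bakry, Gentil and Ledoux (2014), Chapter 5]. The bound on MI follows from (9). Next, if $W'$ is an independent Brownian motion, then $\chi\,dY+\sqrt{1-\chi^2}\,dW'$ is an observation of $\chi g$ in unit white noise. Data processing gives the last claim.

(b) Data on disjoint intervals are conditionally independent given $g$, which gives subadditivity. Monotonicity is data processing. The difference $\mathrm{MI}(\pi)-\sum p_i\mathrm{MI}(\pi_i)$ is the information between $Y$ and the mixture label. The equality is (9).

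(c) Let $\mathcal E_1=E_\pi\int_J(\Pi_{J,\delta}g)^2$. Split the data into the projection and its orthogonal complement. Apply the Gaussian maximum entropy bound to the first part and the analogue of (9) to the second. This gives

$$\mathrm{MI}_J(\pi)\le\frac m2\log\Big(1+\frac{\mathcal E_1}m\Big)+\frac{\mathcal E_J(\pi)-\mathcal E_1}2 .$$

Taking $\delta=1$ and using (10) proves (12). By (9), the same inequality says that $K_J(\pi)\ge\frac m2\{x-\log(1+x)\}$, where $x=\mathcal E_1/m$. To obtain (13), choose $\delta$ so that $C\delta^{2\alpha}\le\rho/2$ in (10). Then $x\ge\rho\delta/(4k+4)$ and $m\ge|J|$. □

The next lemma assembles known arguments. Part (a) uses the smoothing method of Liu, van Handel and Verdú (2018), and part (b) uses the information projection of Csiszár (1975). For signal detection with small error probabilities, see also Ermakov (2022).

LEMMA 3. (a) *Let $a,p\in(0,1)$. If a test $\varphi$ has $E_{ag}\varphi\ge p$ for all $g\in\operatorname{supp}\pi$, then $K(\pi)\ge-\log E_0\varphi-C_{a,p}$.*

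(b) *Let $\mathcal A\subset L^2(J)$ be nonempty and totally bounded, with $\mathcal E_J(g)\le\Gamma$ on $\mathcal A$. Suppose $K_J(\pi)\ge K_0$ for every prior on $\mathcal A$. Then some prior on $\mathcal A$ has a log likelihood ratio $S$ such that, for all $t>0$ and $g\in\mathcal A$,*

$$P_0(S>t)\le e^{-t},\qquad P_g(S\le K_0-1-t)\le e^{-t^2/(2\Gamma)}.$$

PROOF. (a) Reduce to finite dimension by sufficiency. We may assume $0<E_0\varphi<1$. Put $\psi(y)=E\varphi(ay+\sqrt{1-a^2}\,\xi)$. Then $E_0\psi=E_0\varphi$. For $g\in\operatorname{supp}\pi$ we have $E_g\psi\ge p$, and so $P_g(\psi\ge p/2)\ge p/2$.

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, $u=\Phi^{-1}\circ\psi$ is Lipschitz with constant $\sigma=a/\sqrt{1-a^2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}_gu\le\sigma^2$. Chebyshev's inequality then gives $E_gu\ge\Phi^{-1}(p/2)-\sigma\sqrt{2/p}$. Since $-\log\Phi(u)\le C(1+u_-^2)$, it follows that $E_g\log\psi\ge-C_{a,p}$. The variational inequality $K(\pi)\ge E_\pi\log\psi-\log E_0\psi$ finishes the proof.

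(b) Take a finite $\Gamma^{-1/2}$-net in $\mathcal A$. Let $\pi^*$ minimize $K_J$ over priors on the net, and put

$$S=\log\sum_g\pi^*(g)\exp\Big(\int_Jg\,dY-\mathcal E_J(g)/2\Big).$$

For $g$ in the net, the derivative of $K_J$ at $\pi^*$ toward the point mass at $g$ is $E_gS-K_J(\pi^*)$. It is nonnegative, so $E_gS\ge K_0$. The statistic $S$ is a $\sqrt\Gamma$-Lipschitz function of the projection of the data onto the span of the net. Hence $E_gS\ge K_0-1$ on all of $\mathcal A$. Gaussian concentration gives the second bound, and $E_0e^S=1$ gives the first. □

LEMMA 4. (a) *The limit* (2) *exists and $\kappa=\inf_{L,L'}R^*(L,L')\in(0,\infty)$. On any interval of positive length, every estimator has maximum risk over $G$ at least $\kappa$.*

(b) *The constants in Steps 1 and 2 can be chosen so that, for all large $n$, all $g\in G$, all $t$ and all blocks $Q$,*

$$E_g(\tilde g(t)-g(t))^2\le C_\varepsilon,\qquad E_gX_Q\le\varepsilon\kappa,$$

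*where $X_Q=\big(\|\tilde g-g\|_Q^2-\min\{\kappa,\|g\|_Q^2\}\big)_+$.*

PROOF. For the moment define $\kappa$ as the infimum, which is finite. After adding $g_0$ and translating, any estimator on $I$ is a rule in the problem defining $R^*(|I|,N)$. This proves the lower bound in (a).

Given $\eta>0$, choose $L$, $L'$ and a rule with maximum risk at most $\kappa+\eta$. Clipping does not increase the error at $t$ when $|\bar g(t)-g(t)|\le A$, and always $|g^\circ-g|\le A+|\bar g-g|$. So for large $A$ the risk of $g^\circ$ is at most $\kappa+2\eta$ on each cell where the rule is used. The other cells have bounded total length.

The cell losses have bounded variances, and they are independent for cells more than $2L'+2$ apart. For any interval $Q$, therefore, $\|g^\circ-g\|_Q^2$ has mean at most $\kappa+2\eta+C_\eta/|Q|$ and variance at most $C_\eta/|Q|$. Consequently, if $\ell$ is large,

$$E_g(\|g^\circ-g\|_Q^2-\kappa)_+\le3\eta\qquad\text{whenever }|Q|\ge\ell.\tag{14}$$

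Taking $Q=[0,N]$ proves (2). The limit is positive because $r_n$ is the minimax rate [Tsybakov (2009), Chapter 2].

For (b), put $\rho=\|g\|_Q^2$. By (10) we can choose $\delta$ so that $U_{Q,\delta}/|Q|$ has mean in $[\rho-\eta,\rho]$. Its variance is at most $C_\eta(1+\rho)/|Q|$. Let $\mathcal W$ be the event that exactly one of $U_{Q,\delta}/|Q|$ and $\rho$ exceeds $\kappa$. Checking the four cases gives

$$X_Q\le(\|g^\circ-g\|_Q^2-\kappa)_++|\rho-\kappa|\mathbf 1_{\mathcal W}.$$

If $|\rho-\kappa|>2\eta$, Chebyshev's inequality gives

$$P_g(\mathcal W)\le\frac{C_\eta(1+\rho)}{|Q|(\rho-\kappa)^2}.\tag{15}$$

For large $\ell$ it follows that $|\rho-\kappa|P_g(\mathcal W)\le2\eta$ for every $\rho$. With (14), $E_gX_Q\le5\eta$. Take $\eta=\varepsilon\kappa/5$.

Finally, $\sup_Qg^2\le C(1+\rho|Q|)$ by Lemma 1(a). By (15), Step 2 sets $\tilde g$ to zero on $Q$ with probability at most $C_\varepsilon/(1+\rho)$. Since $g^\circ$ has bounded pointwise risk, so does $\tilde g$. □

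LEMMA 5. (a) *Let $L\ge\ell\ge1$ and let $\pi$ be a prior on functions on $[0,L]$ with $\mathcal E(\pi)\le\rho L$. Suppose that, on its support, $[g]_J\le M$ for every $J$ of length $\ell$. Then*

$$\mathrm{MI}(\pi)\le L\,\mathcal C_\ell(\rho)+C\ell\log(2+\rho L).\tag{16}$$

*Moreover $\mathcal C_L\to\mathcal C=\inf_{\ell\ge1}\mathcal C_\ell$, and $\Psi$ is an increasing homeomorphism of $[0,\infty)$.*

(b) *For $\rho,\eta>0$ there are $a<1$, $\ell$ and a prior $\nu$ on functions supported in $[0,\ell]$ such that*

$$\mathcal E(\nu)=\rho\ell,\qquad K(\nu)\le\ell(\Psi(\rho)+\eta),$$

*and every sum $\sum_ig_i(\cdot-i\ell)$ with $g_i\in\operatorname{supp}\nu$ has seminorm at most $aM$ on $\mathbb R$.*

PROOF. (a) The function $\mathcal C_\ell$ is nondecreasing. It is concave by Lemma 2(b), and $0\le\mathcal C_\ell(\rho)\le\rho/2$ by (9). Cover $[0,L]$ by $q=\lfloor L/\ell\rfloor$ consecutive intervals of length $\ell$ together with $[L-\ell,L]$. The first $q$ intervals contribute information at most

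$$q\ell\,\mathcal C_\ell\big(\rho L/(q\ell)\big)\le L\,\mathcal C_\ell(\rho).$$

The last is bounded by (12). This proves (16). It follows that $\limsup_L\mathcal C_L\le\mathcal C_\ell$ for each $\ell$, which gives the convergence.

Thus $\Psi$ is convex and $0\le\Psi(\rho)\le\rho/2$. Treat separately the priors with $\mathcal E(\pi)$ below and above $\rho L/2$. Then (9) and (13) give $\Psi(\rho)\ge\min\{\rho/4,c(\rho/2)\}>0$ for $\rho>0$. These properties make $\Psi$ an increasing homeomorphism.

(b) Let $\ell\to\infty$, and take $\pi$ as in the definition of $\mathcal C_\ell(\rho)$ with $\mathrm{MI}(\pi)\ge\ell\mathcal C(\rho)-1$. The event $\mathcal E(g)>\ell^{1+\alpha}$ has probability $p\le\rho\ell^{-\alpha}$. By (12), its term in Lemma 2(b) is at most $Cp\ell\log(2+\rho/p)=o(\ell)$. Conditioning on the complement therefore gives a prior $\pi'$ with $\mathcal E(\pi')\le\rho\ell$ and $\mathrm{MI}(\pi')\ge\ell\mathcal C(\rho)-o(\ell)$.

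Put $b=\ell^{(1+\alpha)/(1+2\alpha)}$ and $w=\sqrt{b\ell}$, so that $b\ll w\ll\ell$. Take a cutoff $\chi$ at scale $w$ that equals one on $[2w,\ell-2w]$ and vanishes off $[w,\ell-w]$. By Lemma 2(b) and (12),

$$\mathrm{MI}(\chi\pi')\ge\mathrm{MI}_{[2w,\ell-2w]}(\pi')\ge\mathrm{MI}(\pi')-Cw\log(2+\rho\ell/w)\ge\ell\mathcal C(\rho)-o(\ell).$$

Fix $a_0<1$ and a smooth $u\ne0$ supported in $[1/3,2/3]$. Let $\nu$ be the law of $a_0\chi g+s\,u(\cdot/\ell)$ under $\pi'$, where $s\ge0$ is chosen to make $\mathcal E(\nu)=\rho\ell$. The triangle inequality shows that $s$ is bounded. A deterministic shift does not change mutual information, so Lemma 2(a) gives

$$K(\nu)\le\ell\{\rho/2-a_0^2\mathcal C(\rho)+o(1)\}.$$

By Lemma 1(b) with $v=0$, each function in $\operatorname{supp}\nu$ has seminorm at most $a_0M+o(1)$ and $k$th derivative $o(w^\gamma)$. It also vanishes off $[w,\ell-w]$. In a sum of translates, two points at distance at most $w$ involve only one summand. At larger distances the increment of the $k$th derivative is $o(w^\gamma)$. The sum thus has seminorm at most $a_0M+o(1)$. Choose $a_0$ close to one and then $\ell$ large. □

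5.2. *Proofs of the theorems.* Note first that $T(I)$ is finite. Indeed, (9) and (12) bound $\mathcal E(\pi)$ for feasible $\pi$, and Lemma 1(a) then bounds some member of the support. Also, for some $c>0$,

$$T(I)\ge c\lambda^{2\alpha/(1+2\alpha)}\qquad\text{whenever }|I|\le\lambda^{1/(1+2\alpha)}.\tag{17}$$

To see this, let $b=\lambda^{1/(1+2\alpha)}$ and $t_0\in I$. Let $u$ be smooth, compactly supported and equal to one on $[-1,1]$. The point mass at a small fixed multiple of $b^\alpha u((t-t_0)/b)$ is feasible.

PROOF OF THEOREM 1. *Lower bound.* Let $I$ be the rescaled $I_n$, with $n$ large. If $T(I)\le\kappa$, then $|I|>0$ by (17), and Lemma 4(a) applies.

Suppose instead that $T(I)>\kappa$. Fix $a\in(0,1)$ and take a feasible $\pi$ with $\|g\|_I^2\ge aT(I)$ on its support. Let $\hat g$ be the rescaled estimator and put $\varphi=\mathbf 1\{\|\hat g\|_I^2>1/\lambda\}$. Superefficiency and Markov's inequality give $E_0\varphi\le C\lambda e^{-\lambda}$.

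If $E_{a^2g}\varphi\ge1-a$ for all $g\in\operatorname{supp}\pi$, then Lemmas 2(a) and 3(a) give

$$a^2\lambda\ge K(a\pi)\ge\lambda-\log(C\lambda)-C_a .$$

This is false for large $n$. So some $g\in\operatorname{supp}\pi$ has $P_{a^2g}(\varphi=0)\ge a$. The function $a^2g$ lies in $G$, and the risk there is at least

$$a\big(a^2\sqrt{aT(I)}-\lambda^{-1/2}\big)^2=(a^6+o(1))T(I).$$

Letting $a\uparrow1$ proves (3).

*Upper bound.* Fix $\varepsilon$ and let $\hat g$ be as in Section 3.2. We show that for all large $n$,

$$\sup_tE_0\hat g(t)^2\le e^{-\lambda},\qquad\sup_{g\in G}E_g\|\hat g-g\|_I^2\le(1+5\varepsilon)V(I)\quad\text{for all }I.\tag{18}$$

Part (ii) then follows by letting $\varepsilon$ decrease slowly.

By Lemma 1(a) with $b=1$, each $g\in G_i$ satisfies, on $J_i$,

$$g^2\le C\Gamma,\qquad|g(s)-g(t)|\le C\sqrt\Gamma\,|s-t|^{\min(\alpha,1)}.$$

In particular $G_i$ is totally bounded in $L^2(J_i)$. Every prior on $\mathcal A_i(I')$ has $K_{J_i}>(1+2\varepsilon)\lambda$, by the definition of $\tau_i$. So Lemma 3(b) applies in Step 3 with $K_0=(1+2\varepsilon)\lambda$.

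*Risk at zero.* We use the noncentral chi-squared bounds of Birgé (2001), Lemma 8.1. In the notation of (10), each of the events

$$U\ge\mu+2\sqrt{(m+2\mu)x}+2x,\qquad U\le\mu-2\sqrt{(m+2\mu)x}\tag{19}$$

has probability at most $e^{-x}$. For the statistic in Step 3, $m\le C\lambda^{7/4}$. Taking $x=2\lambda$ gives $P_0(U>\Gamma/2)\le e^{-2\lambda}$.

Each $\mathcal I_i$ has at most $\lambda^C$ members, and each block meets at most six windows. Hence

$$P_0(Q\text{ is kept})\le6\big(e^{-2\lambda}+\lambda^Ce^{-(1+\varepsilon)\lambda}\big)\le e^{-(1+\varepsilon/2)\lambda}.\tag{20}$$

For $t\in Q$ we have

$$|\hat g(t)|\le(|\bar g(t)|+A)\,\mathbf 1\{Q\text{ is kept}\}.\tag{21}$$

All moments of $\bar g(t)$ are bounded under $P_0$. Hölder's inequality now gives the first part of (18).

*Signals of large energy.* Suppose $\mathcal E=\mathcal E_{J_i}(g)>\Gamma$. The bias in (10) is $O(\Lambda\lambda^{-\alpha/2})=o(\Gamma)$, so $\mu\ge3\mathcal E/4$. Also $m\le\mathcal E^{5/4}$. Taking $x=\sqrt{\mathcal E}$ in (19) yields

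$$P_g(\text{window }i\text{ accepts})\le\exp(-\sqrt{\mathcal E}).\tag{22}$$

*Signals of small energy.* Let $I\subset J_i^0$, and round its endpoints to the grid to get $I'\in\mathcal I_i$. Parametrizing both intervals by $[0,1]$ and using the continuity bound above, we get

$$\big|\|g\|_I^2-\|g\|_{I'}^2\big|\le C\Gamma\lambda^{-3}\le1/\lambda\qquad\text{for }g\in G_i.$$

We claim that

$$\tau_i(I')\le(1+2\varepsilon)T(I)+1/\lambda.\tag{23}$$

Let $\pi$ be a prior in the definition of $\tau_i(I')$, and put $a^2=1/(1+2\varepsilon)$. Take a cutoff $\chi$ at scale $\Lambda$ that equals one on $J_i^0$ and vanishes on $[0,N]\setminus J_i$. If $N\le\Lambda$, then $\chi=1$ on $[0,N]$. Otherwise $|J_i|\ge\Lambda$, and (11) applies with $b=\Gamma^{1/(1+2\alpha)}$. In both cases $a\chi\pi$ is a prior on $G$. It is feasible by Lemma 2(a). Since $\|a\chi g\|_I^2=a^2\|g\|_I^2$, (23) follows.

Now suppose $\|g\|_I^2>(1+2\varepsilon)T(I)+2/\lambda$. Either (22) applies, or $g\in\mathcal A_i(I')$ by (23). In the second case Lemma 3(b) bounds the acceptance probability by

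$$\exp\{-(\varepsilon\lambda-1)^2/(2\Gamma)\}\le\exp(-\sqrt\lambda).$$

Lemma 1(a) gives $\|g\|_I^2\le C(1+\mathcal E_{J_i}(g))$. Therefore, uniformly over such $g$, $I$ and $i$,

$$\|g\|_I^2\,P_g(\text{window }i\text{ accepts})=o(1).\tag{24}$$

*Maximum risk.* For $|I|>0$, let $I^\partial$ be the part of $I$ not covered by blocks contained in $I$. Its length is at most $4\ell$. Put

$$\Xi=\frac1{|I|}\Big\{\sum_{Q\subset I}|Q|X_Q+\int_{I^\partial}(\tilde g-g)^2\Big\}.$$

If $I$ is a point, put $\Xi=\|\tilde g-g\|_I^2$. By Lemma 4(b) and (17), for large $n$ and all $I$,

$$E_g\Xi\le\varepsilon\kappa+C_\varepsilon\min(1,|I|^{-1})\le2\varepsilon V(I).$$

The loss on a kept block is at most $\min\{\kappa,\|g\|_Q^2\}+X_Q$, and on a discarded block it equals $\|g\|_Q^2$. Let $\mathcal D$ be the union of the discarded blocks. Then, for every realization of the data,

$$\|\hat g-g\|_I^2\le\Xi+\min\big\{\|g\|_I^2,\ \kappa+\|g\mathbf 1_{\mathcal D}\|_I^2\big\}.\tag{25}$$

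Suppose $|I|>\Lambda$. At most $6|I|/\Lambda$ windows meet $I$, and $\mathcal D$ is covered by accepting windows. By (22),

$$E_g\|g\mathbf 1_{\mathcal D}\|_I^2\le6(\Gamma+1)/\Lambda=o(1).$$

So (25) gives (18).

Suppose $|I|\le\Lambda$. Then $I\subset J_i^0$ for some $i$. If window $i$ rejects, all of $I$ is kept. By (25),

$$E_g\|\hat g-g\|_I^2\le2\varepsilon V(I)+\kappa P_g(i\text{ rejects})+\|g\|_I^2P_g(i\text{ accepts}).$$

If $\|g\|_I^2\le(1+2\varepsilon)T(I)+2/\lambda$, the last two terms sum to at most $(1+2\varepsilon)V(I)+2/\lambda$. Otherwise they sum to at most $\kappa+o(1)$, by (24). This proves (18). □

PROOF OF THEOREM 2. The rescaled interval is $I=[t_0-d_n,t_0+d_n]$, with $t_0=Nx_0$. Note that $b_n=o(\lambda)$ and $b_n=o(N)$. By (9) and (12), uniformly over feasible priors,

$$\mathcal E_J(\pi)\le(2+o(1))\lambda\qquad\text{if }1\le|J|=o(\lambda).\tag{26}$$

Flatness of $f_0$ has two consequences.

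(F1) If $|J|=o(N)$, then $[g]_J\le M+o(1)$ uniformly in $g\in G$.

(F2) If $[g]_{[0,N]}\le aM$ for a fixed $a<1$ and $\sup|g^{(k)}|=o(N^\gamma)$, then $g\in G$ for large $n$.

The first is immediate. For the second, choose $\theta$ so that $[g_0]_J\le(1-a)M$ when $|J|\le\theta N$. This handles pairs of points at distance at most $\theta N$. For the other pairs the Hölder quotient of $g$ is $o(1)$, while that of $g_0$ is at most $M'$.

CASE (i). Let $\omega$ be the rescaled right side of (5). Point masses show that $T(I)\ge\omega$.

For the converse, choose $w$ with $b_n\ll w\ll\min(\lambda,N)$, and let $J=[t_0-2w,t_0+2w]$. Take a cutoff $\chi$ at scale $w$ that equals one on $I$ and vanishes off $J$. By (26), the support of any feasible prior contains a $g$ with $\mathcal E_J(g)\le(2+o(1))\lambda$. For fixed $a<1$ and large $n$, the function $a\chi g$ has energy at most $2\lambda$ and lies in $G$ by (11). Hence $T(I)\le a^{-2}\omega$. Since $T(I)\to\infty$, by the bump used for (17) with a wider plateau, (5) follows.

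Now let $f_0$ be flat, and put

$$\omega^\circ=\sup\Big\{\|u\|_I^2:\ [u]_{\mathbb R}\le M,\ \int_{\mathbb R}u^2\le2\lambda\Big\}=M^2b_n^{2\alpha}\,\Omega(d_n/b_n).$$

With $g$ as above, extend $g|_J$ to $\mathbb R$. Then (F1) and Lemma 1(b) with $v=0$ give $[a\chi g]_{\mathbb R}\le M$. So $T(I)\le a^{-2}\omega^\circ$. Conversely, any $u$ in the definition of $\omega^\circ$ has $\sup|u^{(k)}|\le Cb_n^\gamma$ by Lemma 1(a). So $au\in G$ by (F2), and $T(I)\ge a^2\omega^\circ$. This proves (6).

CASE (ii). Applying (26) with $J=I$ gives $T(I)\le(1+o(1))\lambda/d_n$. Conversely, take a smooth $u$ supported in $[-1,1]$ with $\int u^2=1$, and put

$$g(t)=(2\lambda/d_n)^{1/2}\,u((t-t_0)/d_n).$$

Its seminorm tends to zero and its energy is $2\lambda$. The point mass at $g$ is therefore feasible, and $T(I)\ge\lambda/d_n\to\infty$. Finally, $r_n\lambda/d_n=\lambda/(nc_n)$.

CASE (iii). Here $\lambda/|I|\to D$. We show that $T(I)\to\Psi^{-1}(D)$.

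Suppose $T(I)>\rho>0$ along a subsequence, and take feasible priors $\pi$ with $\mathcal E_I(\pi)\ge\rho|I|$. Fix $a<1$ and $\ell\ge1$. The numbers $\rho_n=\mathcal E_I(a\pi)/|I|$ are at least $a^2\rho$, and they are bounded by (9) and (12). By (F1), inequality (16) applies to $a\pi$ on $I$. Thus

$$\lambda\ge K_I(a\pi)\ge|I|\{\rho_n/2-\mathcal C_\ell(\rho_n)\}-O(\log|I|).$$

The function $x\mapsto x/2-\mathcal C_\ell(x)$ is convex, nonnegative and zero at zero, so it is nondecreasing. Hence $a^2\rho/2-\mathcal C_\ell(a^2\rho)\le D$. Letting $\ell\to\infty$ and $a\uparrow1$ gives $\Psi(\rho)\le D$.

Conversely, suppose $\Psi(\rho)+\eta<D$, and take $\nu$ and $\ell$ from Lemma 5(b). Place $\lfloor|I|/\ell\rfloor$ independent draws from $\nu$ side by side in $I$. The resulting functions have bounded $k$th derivatives, so they lie in $G$ by (F2). By independence, this prior has divergence at most $|I|(\Psi(\rho)+\eta)$.

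By the law of large numbers, the event $\|g\|_I^2\ge\rho-\eta$ has prior probability tending to one. By Lemma 2(b), the prior conditioned on this event has divergence at most

$$(1+o(1))\{|I|(\Psi(\rho)+\eta)+\log2\}\le\lambda.$$

So $T(I)\ge\rho-\eta$ for large $n$. Let $\eta\downarrow0$ and $\rho\uparrow\Psi^{-1}(D)$.

CASE (iv). By (13), $T(I)>\rho$ implies $\lambda\ge c(\rho)|I|$. Hence $T(I)\to0$ whenever $|I|/\lambda\to\infty$, uniformly in the location of $I$. □

PROOF OF (7). Let $u$ be as in the definition of $\Omega(s)$, and put $z=(|u(-s)|+|u(s)|)/2$. The Lipschitz condition and convexity of the cube give

$$\int_{-s}^su^2\le\tfrac23\{(z+s)^3-z^3\},\qquad\int_{|t|>s}u^2\ge\tfrac23z^3 .$$

So $\int_{-s}^su^2$ is also at most $1-\frac23z^3$. One upper bound increases in $z$ and the other decreases. For $s\le s_0$ they meet at $z=s_0-s$. For $s>s_0$ use the trivial bound 1. In both cases equality holds for $u(t)=(s_0-|t|)_+$. □

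PROOF OF THEOREM 3. Since $0\in F(\beta,M_2)$, condition (8) implies membership in $\Delta(0)$. Theorem 1(i) gives the lower bound.

For the upper bound we use the original scale. With an auxiliary Brownian motion, split $Z$ into independent observations $Z'$ and $Z''$ of the form (1), with sample sizes $n'=n/\log n$ and $n''=n-n'$. The randomization can be removed at the end by taking the conditional expectation given $Z$.

Let $\bar f$ and $\bar f'$ be the linear wavelet estimators from $Z$ and $Z'$ at resolution $h\asymp n^{-1/(1+2\beta)}$. Use a basis of Cohen, Daubechies and Vial (1993) with regularity greater than $\beta+1$. The projection kernel reproduces polynomials of degree at most $\beta$ and vanishes for $|x-y|>Ch$. Its $j$th derivative in $x$ is $O(h^{-1-j})$ for $j\le k+1$. Consequently:

- $\bar f$ has pointwise risk $O(h^{2\beta})$ on $F(\beta,M_2)$;
- $E(\bar f(x)-\bar f'(x))^2\le Ch^{2\beta}\log n=o(r_n)$;
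- $|(E\bar f')^{(k+1)}|\le Ch^{\gamma-1}$ on $F(\alpha,M)$, as is seen by subtracting a Taylor polynomial of $f$.

Given $Z'$, the process $dZ''-\bar f'\,dx$ has drift $u=f-\bar f'$. Apply to it the procedure of Section 3.2 with fixed $\varepsilon$, center zero, radius $(1+\varepsilon)M$, sample size $n''$ and the same $B_n$. Call the result $\hat u$, and set $\hat f_n=\bar f+\hat u$. Put $\zeta_n=N^{-1}\log^2n$. Since $\Lambda=O(\log^{3/2}n)$, the value $\hat u(x)$ uses only data within distance $o(\zeta_n)$ of $x$.

Let $\mathcal H$ be the event that all standardized noise coefficients in $\bar f'$ are at most $\log n$ in absolute value. Its complement has probability smaller than any power of $n$. By (21), the fourth moments of $u(x)$ and $\hat u(x)$ grow at most polynomially on either class. The Cauchy–Schwarz inequality shows that $\mathcal H^c$ contributes negligibly below. On $\mathcal H$, the $j$th derivative of $\bar f'-E\bar f'$ is $O(h^{\beta-j}\log^2n)$ for $j\le k+1$.

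*The smoother class.* Let $f\in F(\beta,M_2)$. On $\mathcal H$, for $|J|\le\zeta_n$,

$$n\int_Ju^2\le C(\zeta_n/h)\log^4n\to0 .$$

So the likelihood ratio of the data used by $\hat u(x)$, with respect to zero drift, has bounded moments of every order. By (20), (21) and Hölder's inequality, $E\hat u(x)^2\le r_n/B_n$ for large $n$. Together with the risk bound for $\bar f$, this gives (8) at every point, with a constant independent of $\varepsilon$.

*The rougher class.* Let $f\in F(\alpha,M)$. Since $\gamma<1$, on $\mathcal H$ we have

$$[\bar f']_J\le C(\zeta_n/h)^{1-\gamma}\to0\qquad\text{for }|J|\le\zeta_n.$$

On each such $J$, therefore, $u$ agrees with a member of $F(\alpha,(1+\varepsilon)M)$. Let $V'$ be the benchmark for the parameters of $\hat u$. For $|I|\le\zeta_n/2$, locality and (18) bound the conditional risk of $\hat u$ on $I$ by $(1+5\varepsilon)V'(I)$.

Cut a longer $I$ into pieces with lengths between $\zeta_n/4$ and $\zeta_n/2$. On each piece $V'$ equals its minimax term, by the proof of Theorem 2(iv). The same bound therefore holds for every $I$.

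It remains to compare $V'$ with $V_n$. Put $a=(n''/n)^{1/2}/(1+\varepsilon)$. By Lemma 2(a), if $\pi$ is feasible for the parameters of $\hat u$, then $a\pi$ is feasible for the original ones. Also $\kappa$ is proportional to $M^{2/(1+2\alpha)}$, by scaling in (2). Hence, uniformly in $I$,

$$V'(I)\le\{(1+\varepsilon)^2+o(1)\}V_n(I).$$

Finally, $\hat f_n-f=(\hat u-u)+(\bar f-\bar f')$, and the second term has risk $o(r_n)$. Letting $\varepsilon$ decrease slowly proves (4). □
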